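\documentclass[12pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=black}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\indep}{\perp \!\!\! \perp}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\unadj}{\mathrm{unadj}}

\title{A short proof of bias attenuation by a nondifferentially mismeasured confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confounders are often recorded with noise or only in coarse categories, and analysts adjust for whatever was recorded. Zhang and Lee proved that, under monotonicity and positive dependence conditions, the resulting effect lies between the unadjusted effect and the true one. We give a short, direct proof of their theorem. Within a treatment arm, we arrange four copies of the confounder in a $2\times2$ array. The true, adjusted and unadjusted means are then the same expected product, evaluated at different pairs of entries. Swapping the columns gives one inequality, and swapping the rows gives the other. The proof needs no monotonicity results for the observed regressions, no integration by parts, and only one of the two parts of the original regression dependence assumption.
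\end{abstract}

\section{Introduction}
When a confounder is measured with error, adjusting for the measurement generally leaves some bias. Epidemiologists have long expected the adjustment to remove part of the bias, provided that the error is unrelated to treatment and outcome given the true confounder \citep{Greenland1980}. This expectation can fail, and several papers give conditions under which it is correct. \citet{Ogburn2012} treat binary confounders, \citet{Ogburn2013} ordinal and coarsened ones, \citet{Pena2021} discrete ones, and \citet{Gabriel2022} dichotomized continuous ones. \citet{Hu2026} study a related question for linear regression with a binary proxy. The theorem of \citet{Zhang2025}, which is our subject, allows a scalar confounder and a scalar proxy with arbitrary supports. Its proof first shows that the observed propensity score and outcome regressions inherit monotonicity from their unobserved counterparts. It then makes two separate comparisons, each through Bayes' rule and a covariance inequality.

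In this note we prove the whole theorem from the symmetry of a single random array. The ingredients are classical: inverse probability weighting \citep{Horvitz1952}, the quantile coupling of ordered distributions \citep{Lehmann1955}, and the exchange of two copies that underlies Chebyshev's inequality for similarly ordered functions \citep[Section 2.17]{Hardy1934}. Our contribution is to represent all three means on one array, which makes the intermediate lemmas unnecessary. The proofs below rely on no cited result.

\section{Background and Notation}
Let $A$ be a binary treatment and $Y$ an outcome, with integrable potential outcomes $Y(1)$ and $Y(0)$. The confounder $U$ is unobserved, and a proxy $C$ is recorded in its place. Both are real-valued. For $a=0,1$, the unadjusted and adjusted substitutes for $E[Y(a)]$ are
\[
\mu_a^{\unadj}=E(Y\mid A=a),\qquad
\mu_a^{\adj}=\int E(Y\mid A=a,C=c)\,dF_C(c),
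\]
where $F_C$ is the marginal law of $C$. We call the subpopulation $\{A=a\}$ arm $a$, and write
\[
S_a(u\mid c)=P(U\ge u\mid A=a,C=c).
\]
As usual, a condition on a conditional distribution or mean is required to hold for some version of it, on a set of conditioning values that has probability one.

\section{Dependence between the mismeasured and unmeasured confounder}
\subsection{Assumptions}
We use the positive sign versions of the assumptions in \citet{Zhang2025}, with the same numbering. The first three say that $U$ accounts for all confounding, that it acts monotonically, and that $C$ carries no further information about treatment and outcome.

\begin{assumption}[Causal assumptions]\label{a:causal}
(i) $Y=Y(A)$. (ii) There is an $\epsilon>0$ with $\epsilon\le P(A=1\mid U=u)\le1-\epsilon$ for every $u$. (iii) $\{Y(1),Y(0)\}\indep A\mid U$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{a:mono}
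The following are non-decreasing functions of $u$: (i) $E(Y\mid A=a,U=u)$, for $a=0,1$; (ii) $P(A=1\mid U=u)$.
\end{assumption}

\begin{assumption}[Nondifferential mismeasurement]\label{a:nondiff}
$C\indep(A,Y)\mid U$.
\end{assumption}

The last two are alternative ways of saying that $C$ tracks $U$, in the terminology of \citet{Lehmann1966}.

\begin{assumption}[Regression dependence]\label{a:prd}
For every $u$, the following are non-decreasing functions of $c$: (i) $P(U\ge u\mid C=c)$; (ii) $S_a(u\mid c)$, for $a=0,1$.
\end{assumption}

\begin{assumption}[Likelihood ratio dependence]\label{a:mlr}
Given $U=u$, the proxy has a density or mass function $f(c\mid u)$, and
\[
f(c'\mid u')f(c\mid u)\ge f(c\mid u')f(c'\mid u)\qquad\text{whenever }u<u'\text{ and }c<c'.
\]
\end{assumption}

We will work only with Assumption \ref{a:prd}(ii). As \citet{Zhang2025} observed, it covers the likelihood ratio case too. Appendix \ref{app:mlr} verifies this by a single integration.

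\begin{proposition}\label{p:mlr}
Assumptions \ref{a:nondiff} and \ref{a:mlr} imply Assumption \ref{a:prd}(ii).
\end{proposition}

\section{Main Result}
The following is Theorem 1 of \citet{Zhang2025}, with Assumption \ref{a:prd}(i) left out of the hypotheses.

\begin{theorem}\label{t:main}
Suppose that Assumptions \ref{a:causal}--\ref{a:nondiff} hold, together with Assumption \ref{a:prd}(ii) or Assumption \ref{a:mlr}. Then
\begin{equation}\label{e:arms}
\mu_1^{\unadj}\ge\mu_1^{\adj}\ge E[Y(1)]
\qquad\text{and}\qquad
\mu_0^{\unadj}\le\mu_0^{\adj}\le E[Y(0)].
\end{equation}
Consequently, for all non-decreasing functions $g$ and $h$,
\begin{equation}\label{e:scales}
h[g\{\mu_1^{\unadj}\}-g\{\mu_0^{\unadj}\}]
\ge h[g\{\mu_1^{\adj}\}-g\{\mu_0^{\adj}\}]
\ge h[g\{E[Y(1)]\}-g\{E[Y(0)]\}].
\end{equation}
\end{theorem}

\begin{proof}
By Proposition \ref{p:mlr}, Assumption \ref{a:prd}(ii) holds in either case. Fix $a$ and put
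\[
m(u)=E(Y\mid A=a,U=u),\quad
r(c)=E(Y\mid A=a,C=c),\quad
w(u)=\frac{P(A=a)}{P(A=a\mid U=u)}.
\]
By Assumption \ref{a:causal}, $m(U)$ is integrable with mean $E[Y(a)]$ and $w$ is bounded, so the expectations we take are finite. Assumption \ref{a:nondiff} gives $r(c)=E[m(U)\mid A=a,C=c]$ and the usual weighting identity
\begin{equation}\label{e:ipw}
E[\phi(U,C)]
=E\left[\frac{\mathbf 1\{A=a\}\,\phi(U,C)}{P(A=a\mid U,C)}\right]
=E[w(U)\phi(U,C)\mid A=a].
\end{equation}

\emph{The array.} For $0<v<1$, define the conditional quantile $q(c,v)=\sup\{u:S_a(u\mid c)\ge v\}$. It is non-decreasing in $c$ by Assumption \ref{a:prd}(ii). Draw $C_1,C_2$ from the law of $C$ in arm $a$ and $V_1,V_2$ uniformly from $(0,1)$, all independently, and set
\[
U_{ij}=q(C_i,V_j),\qquad m_{ij}=m(U_{ij}),\qquad w_{ij}=w(U_{ij})\qquad(i,j=1,2).
\]
Since $q(c,v)\ge u$ exactly when $v\le S_a(u\mid c)$, each pair $(U_{ij},C_i)$ has the law of $(U,C)$ in arm $a$. Hence, given $(C_1,V_1)$, the conditional means of $m_{11}$, $m_{12}$ and $m_{22}$ are $m(U_{11})$, $r(C_1)$ and $\mu_a^{\unadj}$. Taking $\phi$ in \eqref{e:ipw} to be $m(U)$, $r(C)$ and the constant $\mu_a^{\unadj}$ in turn, we obtain
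\begin{equation}\label{e:three}
E[Y(a)]=E[w_{11}m_{11}],\qquad
\mu_a^{\adj}=E[w_{11}m_{12}],\qquad
\mu_a^{\unadj}=E[w_{11}m_{22}].
\end{equation}

\emph{The two swaps.} The law of the array $(U_{ij})$ is unchanged when its columns are swapped, and also when its rows are swapped. Expanding the products below and using \eqref{e:three} therefore gives, respectively,
\begin{align}
E[(w_{11}-w_{12})(m_{11}-m_{12})]&=2\{E[Y(a)]-\mu_a^{\adj}\},\label{e:col}\\
E[(w_{11}-w_{21})(m_{12}-m_{22})]&=2\{\mu_a^{\adj}-\mu_a^{\unadj}\}.\label{e:row}
\end{align}
Each integrand multiplies an increment of $w$ by an increment of $m$ taken in the same direction. In \eqref{e:col} the two increments have the same endpoints. In \eqref{e:row}, the differences $U_{11}-U_{21}$ and $U_{12}-U_{22}$ are both nonnegative if $C_1\ge C_2$, and both nonpositive otherwise. By Assumption \ref{a:mono}, $m$ is non-decreasing, while $w$ is non-increasing for $a=1$ and non-decreasing for $a=0$. So both integrands are nonpositive for $a=1$ and nonnegative for $a=0$, which proves \eqref{e:arms}. To get \eqref{e:scales}, apply $g$, subtract the second chain from the first, and apply $h$.
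\end{proof}

\begin{remark}
Equation \eqref{e:three} has a plain reading. Multiply one subject's inverse probability weight by an expected outcome from the same arm. Using the subject's own outcome gives the true mean. Using that of another subject with the same proxy value gives the adjusted mean, and using that of an unrelated subject gives the unadjusted mean.

The other sign patterns follow at once. Reversing either part of Assumption \ref{a:mono} changes the sign of one factor in both \eqref{e:col} and \eqref{e:row}, so all the inequalities reverse together. Negative dependence in Assumption \ref{a:prd} or \ref{a:mlr} becomes positive dependence when $C$ is replaced by $-C$, which changes none of the means.
\end{remark}

\section{Examining the role of the assumptions}\label{s:role}
This section records two by-products, which are not needed for Theorem \ref{t:main}. First, the sign argument uses nothing about the weight except its monotonicity. \citet{Zhang2025} ask in their discussion whether attenuation extends to linear functionals with a monotone Riesz representer. In the present setting it does, when the representer is a function of $(A,U)$.

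\begin{proposition}[Monotone representers]\label{p:riesz}
Suppose that $E(Y^2)<\infty$ and that Assumptions \ref{a:mono}(i), \ref{a:nondiff} and \ref{a:prd}(ii) hold. Let $L(\gamma)=E[\alpha(A,U)\gamma(A,U,C)]$, where $\alpha(A,U)$ is square integrable and $\alpha(a,u)$ is non-increasing in $u$ for $a=0,1$. Then
\[
L\{E(Y\mid A)\}\ge L\{E(Y\mid A,C)\}\ge L\{E(Y\mid A,U)\}.
\]
\end{proposition}

\begin{example}[Effect on the treated]
Assume the conditions of Theorem \ref{t:main} and $E(Y^2)<\infty$. Write $e(u)=P(A=1\mid U=u)$ and $p=P(A=1)$. The functional $L(\gamma)=E[\gamma(1,U,C)-\gamma(0,U,C)\mid A=1]$ has $\alpha(1,u)=1/p$ and $\alpha(0,u)=-e(u)/[p\{1-e(u)\}]$. Both are non-increasing, so attenuation holds for the effect on the treated. \citet{Zhang2025} obtain this conclusion from two further lemmas.
\end{example}

Second, the ordering of the proxy values is used only to make the two columns of the array move together. For this it is enough that, for any $c$ and $c'$, one of the functions $S_a(\cdot\mid c)$ and $S_a(\cdot\mid c')$ lies above the other.

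\begin{example}[Binary confounder, arbitrary proxy]
Any two distributions on $\{0,1\}$ are comparable in this way. For binary $U$, the conclusions of Theorem \ref{t:main} therefore hold under Assumptions \ref{a:causal}--\ref{a:nondiff} alone, even if $C$ is a vector or an unordered category. The case of binary $C$ is due to \citet{Ogburn2012}.
\end{example}

\section{A closer comparison to previous arguments}
\subsection{The proof of Zhang and Lee}
The original proof is the only earlier one we know for the full theorem, and we refer to its arXiv version. Its Lemma 2 establishes that $P(A=1\mid C=c)$ and $E(Y\mid A=a,C=c)$ are monotone in $c$. This is done by integration by parts, following \citet{Ding2017}, with Lemma A.3 on conditional essential suprema to control the boundary terms. Lemmas 4 and 5 then compare the means in the manner of \citet{VanderWeele2008}, using the inequality of \citet{Esary1967}, quoted as Lemma 3. The likelihood ratio case passes through Proposition 1 and Lemmas A.1 and A.2.

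Of these steps, our proof retains only the reduction in Proposition \ref{p:mlr}. The saving has two sources. The original argument reweights the population to obtain an arm, so it must control the law of $U$ given $C$ both in the population and in the arm. We reweight the arm to obtain the population, so only the law in the arm appears. This removes the observed propensity score from the argument, and Assumption \ref{a:prd}(i) with it. The array then lets us apply Assumption \ref{a:mono} pointwise, before any averaging, so we never have to show that a regression on $C$ is monotone. Since there are no derivatives or boundary terms, the same lines cover discrete, continuous and mixed confounders, and discontinuous or unbounded outcome regressions.

\subsection{Covariance identities}
Identities \eqref{e:col} and \eqref{e:row} are symmetrized forms of the two terms in the law of total covariance for $w(U)$ and $m(U)$, conditioning on $C$ within arm $a$. The first is a version of the omitted variable bias formula of \citet[Theorem 2]{Chernozhukov2021}, which expresses bias as the covariance between the error in the regression and the error in the weights. Those authors use it to bound the size of the bias. The sign of the second reflects a known principle: variables that are conditionally independent given a common variable, and stochastically increasing in it, are positively dependent \citep[see][]{Jogdeo1978}. We claim no novelty for either fact.

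\section{Discussion}
The bias of the unadjusted mean splits into the part that survives adjustment and the part that adjustment removes. Attenuation says that these parts have the same sign. In the array, one comes from exchanging columns and the other from exchanging rows, and monotonicity signs both for the same reason. The identities \eqref{e:col} and \eqref{e:row} themselves need only Assumptions \ref{a:causal} and \ref{a:nondiff}. They may therefore be a useful starting point for bounding how much harm adjustment can do when monotonicity holds only approximately.

\appendix

\section{Proof of Proposition \ref{p:mlr}}\label{app:mlr}
\begin{proof}
This is the classical passage from likelihood ratio ordering to stochastic ordering \citep{Lehmann1955,Lehmann1966}, carried out inside arm $a$. Let $G$ be the law of $U$ in that arm. By Assumption \ref{a:nondiff} and Bayes' rule,
\[
S_a(t\mid c)=\frac{1}{f_a(c)}\int_{u\ge t}f(c\mid u)\,dG(u),
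\qquad\text{where }f_a(c)=\int f(c\mid u)\,dG(u),
\]
on the set where $0<f_a(c)<\infty$, which has probability one in the arm. Take $c<c'$ in this set. Integrate the inequality of Assumption \ref{a:mlr} against $dG(u)\,dG(u')$ over $u<t\le u'$, and divide by $f_a(c)f_a(c')$. The result is
\[
S_a(t\mid c')\{1-S_a(t\mid c)\}\ge S_a(t\mid c)\{1-S_a(t\mid c')\},
\]
that is, $S_a(t\mid c')\ge S_a(t\mid c)$.
\end{proof}

\section{Proof of Proposition \ref{p:riesz}}
\begin{proof}
Fix an arm $a$ and build the array as in the proof of Theorem \ref{t:main}, now with $w=\alpha(a,\cdot)$. All products are integrable by the Cauchy--Schwarz inequality. Since $w$ is non-increasing and $m$ is non-decreasing, the two swaps give
\[
E[w_{11}m_{22}]\ge E[w_{11}m_{12}]\ge E[w_{11}m_{11}].
\]
Conditioning on $(C_1,V_1)$ as before shows that these three numbers equal $E[\alpha(A,U)\gamma\mid A=a]$ for $\gamma=E(Y\mid A)$, $E(Y\mid A,C)$ and $E(Y\mid A,U)$, respectively. Multiply by $P(A=a)$ and sum over $a$.
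\end{proof}

\end{document}
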